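# Choice Bandits without a Best Arm: The Exact Sample Complexity Exponent for Choices and Rankings

Claude

*Autonomous unpublished manuscript*

## A Overview and Organization

In the choice bandit problem of Agarwal, Johnson and Agarwal [1], a learner repeatedly offers at most $k$ of $n$ arms and observes which one is chosen. Their theory assumes a generalized Condorcet winner (GCW), and their regret bounds have no explicit dependence on $k$. When users disagree, a GCW need not exist, and different groups have different favorite arms. We determine how many trials it takes to find these arms under an arbitrary random utility model (RUM). The answer shows what a larger choice set is worth, and what is lost by observing a choice instead of a ranking.

The *share* of an arm is the fraction of users who prefer it to all other arms. Let $T^*$ be the least number of trials with which some algorithm can return at most $n/4$ arms so that, under every RUM, each arm of share greater than $\alpha$ is returned with probability at least $3/4$. For $c\in(0,1]$ define

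$$H_{\rm ch}(c)=\int_0^\pi\frac{2c\,d\vartheta}{1+\sqrt{1+c\cos\vartheta}},\qquad H_{\rm rk}(c)=\int_0^{\sqrt c}\ln\frac{1+t}{1-t}\,dt .$$

Let $H=H_{\rm ch}$ if the learner observes the chosen arm, and $H=H_{\rm rk}$ if it observes a ranking of the offered arms.

**Main Theorem.** *Let $c=4/(\alpha k^2)$. If $\alpha k\to0$, $\alpha n\to\infty$ and $\limsup c<1$, then*

$$\ln (T^*/n)=(1+o(1))\,kH(c).$$

*In particular, if also $\alpha k^2\to\infty$, then*

$$T^*=n\exp\Big(\frac{4\pi+o(1)}{\alpha k}\Big)\ \text{ for choices},\qquad T^*=n\exp\Big(\frac{4+o(1)}{\alpha k}\Big)\ \text{ for rankings}.$$

In the latter range, the number of choices needed per arm is therefore the number of rankings raised to the power $\pi+o(1)$.

The transition is all-or-nothing. Below the threshold, no algorithm does noticeably better than guessing (Theorem 1). Above it, an efficient bandit algorithm plays slates of $O(1/\alpha)$ arms that no outside arm beats for more than an $\alpha$ fraction of users on average (Theorem 2). We also determine the minimax loss up to absolute constants at every horizon (Theorem 3).

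Section B discusses related work and Section C gives the setup. Section D proves the lower bound. Section E constructs a set of integers on which both bounds rely. Section F gives the algorithm and proves the upper bound and the Main Theorem. Section G proves Theorem 3, and Section H collects three classical facts.

## B Related Work

Table 1 summarizes the closest results.

**Bandits with subset feedback:** Logarithmic regret is achievable when a GCW exists [1]. Under the multinomial logit (MNL) model, top-$m$ rankings improve regret by a factor of order $m$ [2]. We assume neither a GCW nor a parametric model, and rankings then change the exponent of the sample complexity.

**Self-play:** Running a no-regret learner against itself is a standard method in dueling bandits [3, 4, 5]. Our algorithm follows this idea and uses the log-barrier update of [6]. It also randomizes the size of the choice set, and for some sizes it penalizes the chosen arm.

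**Undominated sets:** There is always a lottery over sets of $s$ arms that no arm beats for more than a $1/(s+1)$ fraction of users [7]. Deterministic versions are given in [8, 9], from which we borrow the use of each user's quantiles and the rounding idea behind Theorem 2(b). Such lotteries can be obtained from comparisons among $s+1$ arms [10], and by self-play [11]. With choice sets of size $k$, these methods give $\alpha=1/k$. We find the cost of going below that level.

**Learning RUMs from small sets:** Rankings of proper subsets do not determine the plurality winner [12]. On the other hand, exact choice probabilities on sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choices with small constant error [13]. This is the closest earlier work, and the $1/k^2$ barrier below is the same quadratic phenomenon. Our subject is the number of trials needed above that barrier.

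**Estimating the unseen:** Polynomial approximation and moment matching yield logarithmic gains in species estimation and for binomial mixtures [14, 15, 16]. We use that general method. The exact exponent for choices needs more, namely a matching pair of constructions built on one set of integers (Lemmas 3, 4 and 7). The density of this set is a transform of Rakhmanov's constrained equilibrium density [17]; see also [18].

| Problem | Rep. paper | Model | Information | Result |
|---|---|---|---|---|
| Choice bandits | [1] | GCW exists | sampled choices | $O(\log T)$ regret |
| Relative feedback | [2] | MNL | sampled top-$m$ rankings | gain of order $m$ |
| Undominated lotteries | [11] | any RUM | $k$-wise choice probabilities | loss $1/k$ |
| Small sets | [13] | any RUM | $k$-wise choice probabilities | $k=\Theta(\sqrt n)$ |
| **No best arm** | **This paper** | any RUM | sampled choices or rankings | **exact exponent of $T^*/n$** |

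Table 1: The closest earlier settings.

## C Problem Setup

A RUM is a distribution over strict orders $\succ$ on $[n]$, and $P_{i|S}$ is the probability that $i$ is the best arm in $S$. The share of $i$ is $P_{i|[n]}$. A RUM is *independent* if the order is obtained by sorting independent utilities. For a nonempty set $S$, let

$$\ell_i(S)=\Pr(i\succ j\text{ for all }j\in S).$$

This equals $P_{i|S\cup\{i\}}$ if $i\notin S$, and $0$ otherwise. For a GCW $i^*\notin S$, the regret of [1] is $(|S|+1)\ell_{i^*}(S)-1$.

In trial $t$ the learner selects a *slate* $S_t$ of at most $s$ arms, on which it is scored, and a *choice set* $C_t$ of at most $k$ arms. A fresh order is drawn. Under *choice feedback* the learner observes the best arm of $C_t$, and under *ranking feedback* it observes the order on $C_t$. Our algorithm has $C_t\subseteq S_t$, while the lower bounds allow any $C_t$. The loss is

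$$L(T)=\max_{i\in[n]}\frac1T\sum_{t=1}^T\mathbf E\,\ell_i(S_t),$$

and $V(n,k,s,T)$ is its minimax value over algorithms and RUMs. If $S$ is the slate of a uniformly random trial, then for every $i$,

$$L(T)\ge P_{i|[n]}\cdot\Pr(i\notin S).\tag{C.1}$$

**Notation.** For a finite multiset $\Lambda$ of positive numbers, let

$$D_\Lambda=2\sum_{\lambda\in\Lambda}\lambda,\qquad B_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda}.$$

Let $\sigma_{j,d}=\prod_{l=1}^d\frac{j-l}{j+l}$, which is zero for $d\ge j$. Comparing a sum with an integral gives, for $d<j$,

$$jH_{\rm rk}(d^2/j^2)\le\ln(1/\sigma_{j,d})\le jH_{\rm rk}((d+1)^2/j^2).\tag{C.2}$$

We write $\mathrm{Leb}$ for the uniform measure on $[0,1]$.

**Conventions for Theorems 1 and 2.** Put $c=4/(\alpha k^2)$ and $\kappa=ck=4/(\alpha k)$. Both functions $H$ are increasing, satisfy $H(c)\ge c$, and have $H(c)/c$ continuous on $[0,1]$. At $c=0$ this ratio is $\pi$ for choices and $1$ for rankings. Given $\epsilon\in(0,1)$, we can therefore fix $\eta\in(0,\epsilon/100]$ such that

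$$|H(c')/H(c)-1|\le\epsilon/2\quad\text{whenever }c,c'\in(0,1]\text{ and }|c'/c-1|\le10\eta.\tag{C.3}$$

Asymptotic notation in the proofs refers to $\kappa\to\infty$ with $\epsilon,\eta$ fixed, uniformly in all other parameters. The hypothesis $\alpha\le1/(Mk)$ says that $\kappa\ge4M$, so we may assume that $\kappa$ is large.

## D Proof of Lower Bound (Theorem 1)

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is an $M$ such that the following holds for either type of feedback. Suppose that*

$$\frac4{k^2}\le\alpha\le\frac1{Mk},\qquad T\le n\,e^{(1-\epsilon)kH(c)}.$$

*For any algorithm that returns a set $S$ of at most $s$ arms after $T$ trials, there is an independent RUM with an arm $i$ of share greater than $\alpha$ such that*

$$\Pr(i\in S)\le s/n+\epsilon .$$

*Consequently $V(n,k,s,T)\ge(1-s/n-\epsilon)\alpha$.*

We hide one unusual arm among identical ones. Under the model $\mathbf P^0$, all utilities are independent and uniform on $[0,1]$. Under $\mathbf P^i$, the utility of arm $i$ instead has law $\mu$, so its share is at least $\mu(\{1\})$. Let $\chi(\mu)$ be the largest $\chi^2$-divergence of one observation under $\mathbf P^i$ from its law under $\mathbf P^0$, over all choice sets of size at most $k$.

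The proof uses four lemmas. The first reduces the problem to bounding $\chi(\mu)$.

**Lemma 1** (A hidden arm). *If $k\chi(\mu)\le1/4$, then*

$$\frac1n\sum_{i}\mathbf P^i(i\in S)\le\frac sn+\sqrt{k\chi(\mu)T/n}.$$

The second gives a hard instance for rankings.

**Lemma 2** (Hiding from rankings). *Let $1\le m<r$ be integers, $d=2(r-m)$ and $\beta=2/m^2$. There is a signed measure $\nu$ on $(0,1]$ such that:*

1. *$\mathrm{Leb}+\nu$ is a probability measure with mass $1/(r(r+1))$ at $1$;*
2. *$\int u^{j-1}d\nu=0$ for $j\in[d]$, and $\int u^{-1}d|\nu|\le\beta$;*
3. *under ranking feedback, $\chi(\mathrm{Leb}+\nu)\le2k\beta^2\sigma_{k,d}$.*

This instance cannot be detected with sets of sizes $1,\dots,d$. For choice feedback, we can exchange these sizes for any others whose sum is no larger, at a small cost in share.

**Lemma 3** (Hiding from choices). *In the setting of Lemma 2, let $d\le k$, and let $\Lambda\subseteq[k]$ contain $1$ and satisfy $D_\Lambda\le d(d+1)$. Put $\xi=\beta(kd)^{2/3}$. There is a probability measure $\mu$ on $[0,1]$ with mass $1/((1+\xi)r(r+1))$ at $1$ such that, under choice feedback,*

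$$\chi(\mu)\le2k\beta^2\max_{j\in[k]}B_\Lambda(j)^2 .$$

The last lemma supplies the sizes. It is proved in Section E.

**Lemma 4** (A balanced set of sizes). *Let $c\in(0,1)$ and $\kappa=ck\ge2$. There are $\Lambda\subseteq[k]$ and $j_0\in[k]$ such that $|D_\Lambda-ck^2|\le4k$ and, for an absolute constant $C$,*

$$|B_\Lambda(j)|\le\kappa^{C}e^{-kH_{\rm ch}(c)/2}\quad\text{for } j\in[k]\setminus\{j_0\},\tag{D.1}$$

$$|B_{\Lambda\setminus\{\lambda\}}(\lambda)|\ge\kappa^{-C}e^{-kH_{\rm ch}(c)/2}\quad\text{for }\lambda\in\Lambda.\tag{D.2}$$

*Proof of Theorem 1.* Take $r=\lfloor(1-\eta)/\sqrt\alpha\rfloor$, $m=\lceil\eta/\sqrt\alpha\rceil$ and $c'=(1-5\eta)c$. Then $d^2=(1-2\eta+o(1))^2ck^2$, so for large $\kappa$,

$$c'k^2+8k\le d^2\le\kappa k\le k^2 .$$

Also $k\beta\le8/(\eta^2\kappa)$, and hence $\xi\le k\beta\,\kappa^{1/3}=o(1)$. It follows that $1/((1+\xi)r(r+1))>\alpha$.

Under ranking feedback, take $\mu=\mathrm{Leb}+\nu$ and use (C.2). Under choice feedback, apply Lemma 4 with $(k,c')$ and add $1$ and $j_0$ to the resulting set. The enlarged set has $D_\Lambda\le c'k^2+8k$ and satisfies (D.1) for all $j\in[k]$. Take $\mu$ from Lemma 3.

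In both cases $\mu(\{1\})>\alpha$. By (C.3) and $kH(c)\ge\kappa$,

$$k\chi(\mu)\le2(k\beta)^2\kappa^{2C}e^{-kH(c')}=o(1)\cdot e^{-(1-\epsilon)kH(c)}.$$

Thus $k\chi(\mu)$ and $k\chi(\mu)T/n$ are both $o(1)$, and Lemma 1 gives the required arm. The bound on $V$ follows from (C.1). $\square$

If instead $c\ge1+\epsilon$ and $k$ is large, the same $r$ and $m$ give $d\ge k$. Then $\chi=0$ in Lemma 2 and no horizon suffices, which explains the restriction on $c$ in the Main Theorem.

### D.1 Proof of Lemma 1

An observation has the same law under $\mathbf P^0$ and $\mathbf P^i$ unless $i\in C_t$. If $i\in C_t$, the likelihood ratio $Z$ depends only on the position of $i$, or on whether $i$ is chosen. Each possible such event has $\mathbf P^0$-probability at least $1/k$, so $(Z-1)^2\le k\chi(\mu)\le1/4$. Therefore

$$\mathbf E^0[-\ln Z]=\mathbf E^0[Z-1-\ln Z]\le\mathbf E^0(Z-1)^2\le\chi(\mu).$$

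Let $N_i$ count the trials with $i\in C_t$. By the chain rule, the laws of the entire run satisfy $KL(\mathbf P^0,\mathbf P^i)\le\chi(\mu)\mathbf E^0N_i$. Since $\sum_iN_i\le kT$ and $\sum_i\mathbf P^0(i\in S)\le s$, the claim follows from Pinsker's and Jensen's inequalities. $\square$

### D.2 Proof of Lemma 2

Let $g$ be the polynomial of Fact 1 for $\Lambda=[m]$, and let $Q_r$ be the measure of Fact 2. Set $\nu=g^2\,(Q_r-\mathrm{Leb})$. It has no mass at $0$, since $g(0)=0$.

For $j\in[d]$, the polynomial $g^2u^{j-1}$ has degree at most $2r-1$, so $\int u^{j-1}d\nu=0$. Similarly,

$$\int u^{-1}d|\nu|\le\int\frac{g^2}u\,d(Q_r+\mathrm{Leb})=\frac2{m(m+1)}\le\beta.$$

The measure $\mathrm{Leb}+\nu=(1-g^2)\mathrm{Leb}+g^2Q_r$ is nonnegative, has total mass one, and has the stated mass at $1$.

Now consider a choice set of size $j\le k$ containing $i$. In the notation of Fact 3, arm $i$ beats exactly $l$ of the other arms with probability $1/j+\int b_l\,d\nu$. Given $l$, the order of the other arms is uniform. The divergence is therefore

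$$j\sum_l\Big(\int b_l\,d\nu\Big)^2=\sum_{l\ge d}\sigma_{j,l}\Big(\int\varphi_l\,d\nu\Big)^2\le\beta^2\sum_{l\ge d}(2l+1)\sigma_{k,l}.$$

We have $(2l+1)\sigma_{k,l}=(k+l)\sigma_{k,l}-(k+l+1)\sigma_{k,l+1}$. So the last sum telescopes to $(k+d)\sigma_{k,d}\le2k\sigma_{k,d}$. $\square$

### D.3 Proof of Lemma 3

Add real numbers from $(0,k]$ to $\Lambda$, with repetition allowed, until $D_\Lambda=d(d+1)=D_{[d]}$. This does not increase $|B_\Lambda(j)|$ for any $j>0$.

Let $N(z)=\int u^{z-1}d\nu$. This function is analytic for $\operatorname{Re}z>0$, is continuous and bounded by $\beta$ for $\operatorname{Re}z\ge0$, and vanishes on $[d]$. Hence $N/B_{[d]}$ is analytic and bounded in the half-plane. Since $|B_{[d]}|=1$ on the imaginary axis, the maximum principle for bounded analytic functions gives $|N/B_{[d]}|\le\beta$. Define

$$F=\frac N{B_{[d]}}\,\big(B_\Lambda-B_{[d]}\big).$$

We show that $F$ is the Laplace transform of a uniformly small function.

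For real $y\neq0$ we have $B_\Lambda(\mathrm iy)=\exp(2\mathrm i\sum_\lambda\arctan(\lambda/y))$, and similarly for $[d]$. The linear terms of the two phases agree, because $D_\Lambda=D_{[d]}$. Each multiset has sum of cubes at most $k^2d^2$. Using $|t-\arctan t|\le|t|^3/3$, we get

$$|F(\mathrm iy)|\le2\beta\min\{1,\;k^2d^2/|y|^3\}.$$

Consequently

$$\psi(x)=\frac1{2\pi}\int_{\mathbb R}F(\mathrm iy)e^{\mathrm ixy}dy$$

satisfies $|\psi|\le\frac6{2\pi}\beta(kd)^{2/3}\le\xi$. It is real by conjugate symmetry. Moreover $F(z)=O(|z|^{-2})$ as $z\to\infty$ in the half-plane. By Fubini's theorem and Cauchy's formula, for $\operatorname{Re}z>0$,

$$\int_0^\infty\psi(x)e^{-zx}dx=\frac1{2\pi}\int_{\mathbb R}\frac{F(\mathrm iy)}{z-\mathrm iy}\,dy=F(z).$$

Now set

$$\mu=\frac{(\mathrm{Leb}+\nu)+\big(\xi+\psi(\ln\frac1u)\big)\mathrm{Leb}}{1+\xi}.$$

This measure is nonnegative and has the stated mass at $1$. For integers $j\ge1$,

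$$\Delta_j:=\int u^{j-1}d\mu-\frac1j=\frac{N(j)+F(j)}{1+\xi}=\frac{(N/B_{[d]})(j)\,B_\Lambda(j)}{1+\xi}.$$

Thus $|\Delta_j|\le\beta|B_\Lambda(j)|$. Since $1\in\Lambda$, we have $\Delta_1=0$, so $\mu$ is a probability measure.

In a set of size $j\ge2$ containing $i$, arm $i$ is chosen with probability $1/j+\Delta_j$, and the other arms are equally likely. The divergence is $\Delta_j^2j^2/(j-1)\le2k\Delta_j^2$. $\square$

## E A Balanced Set of Sizes (Lemma 4)

Let $G(x,y)=\ln\frac{x+y}{|x-y|}$, so that $-\ln|B_\Lambda(x)|=\sum_{\lambda}G(x,\lambda)$. We first solve a continuous version of the problem and then round the solution.

*Proof of Lemma 4.* **The continuous problem.** For $v\in(0,1)$, define $0<a_v<b_v<1$ by $a_v^2+b_v^2=1$ and $2a_vb_v=v$. The intervals $(a_v,b_v)$ shrink as $v$ grows. Dropping the subscripts on $a$ and $b$, let

$$\rho_v(y)=\frac{\mathbb 1[a<y<b]}{\pi\sqrt{(y^2-a^2)(b^2-y^2)}}=\frac{2\cdot\mathbb 1[a<y<b]}{\pi\sqrt{4y^2(1-y^2)-v^2}}.$$

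Under $y\mapsto y^2$, the measure $2y\rho_v(y)\,dy$ becomes the arcsine law on $[a^2,b^2]$. In particular it has mass one.

The potential $U_v(x)=\int G(x,y)\rho_v(y)\,dy$ is continuous and vanishes at $0$. Since $\partial_xG=2y/(y^2-x^2)$, its derivative is the principal-value Cauchy transform of this arcsine law at $x^2$. The transform equals $((a^2-x^2)(b^2-x^2))^{-1/2}$ for $x<a$, is zero on $(a,b)$, and is negative for $x>b$. So $U_v$ attains its maximum throughout $[a,b]$, and the maximum is

$$\int_0^a\frac{dx}{\sqrt{(a^2-x^2)(b^2-x^2)}}=\frac12\int_0^\pi\frac{d\vartheta}{|b+ae^{\mathrm i\vartheta}|}=\frac12\int_0^\pi\frac{d\vartheta}{\sqrt{1+v\cos\vartheta}}=\frac{H_{\rm ch}'(v)}2 .$$

For the first equality, both sides expand to $\frac\pi{2b}\sum_{l\ge0}\binom{2l}l^2(\frac a{4b})^{2l}$.

Integrate over $v$ to define, for $y\in(0,1)$,

$$\rho(y)=\int_0^c\rho_v(y)\,dv=\frac2\pi\arcsin\min\Big\{1,\frac c{2y\sqrt{1-y^2}}\Big\}.$$

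Let $\omega$ be the measure on $(0,k)$ with density $\rho(y/k)$. This density is at most $1$ and equals $1$ outside $(a_ck,b_ck)$. By the above, $\int2y\,d\omega=ck^2$, and

$$\int G(x,y)\,d\omega(y)\le kH_{\rm ch}(c)/2\quad\text{for all }x>0,\ \text{ with equality on }[a_ck,b_ck].\tag{E.1}$$

Call $\ln(y'/y)$ the *log-length* of the interval $[y,y']$. We have $\rho(y)\le c/(2y\sqrt{1-y^2})$. Substituting $y=e^{-w}$ shows that an interval $I$ of log-length $\delta\le1$ satisfies

$$\omega(I)\le\frac\kappa2\int_0^\delta\frac{dw}{\sqrt{1-e^{-2w}}}\le2\kappa\sqrt\delta.\tag{E.2}$$

**Rounding.** Let $\Omega(y)=\omega((0,y])$ and

$$\Lambda=\{j\in[k]:\lfloor\Omega(j)\rfloor>\lfloor\Omega(j-1)\rfloor\}.$$

Then $|\Lambda\cap(0,y]|=\lfloor\Omega(\lfloor y\rfloor)\rfloor$ lies in $(\Omega(y)-2,\Omega(y)]$. Hence every interval $I$ satisfies

$$\big||\Lambda\cap I|-\omega(I)\big|\le2.\tag{E.3}$$

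Integrating this over the intervals $(y,k]$ gives $|D_\Lambda-ck^2|\le4k$.

The points of $\Lambda$ are separated. If $\lambda<\lambda'$ both lie in $\Lambda$, then $\omega([\lambda-1,\lambda'])>1$. For $\lambda\ge2$ this interval has log-length at most $3\ln(\lambda'/\lambda)$, so (E.2) gives

$$\ln(\lambda'/\lambda)\ge1/(12\kappa^2).\tag{E.4}$$

For $\lambda=1$ this is immediate.

**Comparing potentials.** The set $I_t(x)=\{y>0:G(x,y)>t\}$ is the interval $(x\tanh\frac t2,\,x\coth\frac t2)$. For $t\ge2$ its log-length is at most $5e^{-t}$. Put $t_0=\ln(100\kappa^2)$. By (E.2),

$$\int_{t_0}^\infty\omega(I_t(x))\,dt\le10\kappa e^{-t_0/2}=1 .$$

Let $\lambda\in\Lambda$. By (E.4), $I_t(\lambda)$ contains no other point of $\Lambda$ when $t\ge t_0$. So (E.3) and (E.1) give

$$\sum_{\lambda'\ne\lambda}G(\lambda,\lambda')=\int_0^{t_0}|(\Lambda\setminus\{\lambda\})\cap I_t(\lambda)|\,dt\le\frac{kH_{\rm ch}(c)}2+2t_0,$$

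which proves (D.2).

Finally let $j_0=\lceil b_ck\rceil$. Inequality (D.1) is trivial for $j\in\Lambda$. If $j\notin\Lambda$, then $\omega((j-1,j])<1$, so $(j-1,j)$ meets $(a_ck,b_ck)$. If also $j\neq j_0$, this forces $j\in[a_ck,b_ck]$. By (E.3) and the equality case of (E.1),

$$\sum_{\lambda}G(j,\lambda)\ge\int_0^{t_0}\big(\omega(I_t(j))-2\big)\,dt\ge\frac{kH_{\rm ch}(c)}2-1-2t_0 .$$

This proves (D.1). $\square$

## F Proof of Upper Bound for SSP (Theorem 2)

A *probe* is a pair $(j,l)$ with $1\le l\le j\le k$. Let $e_{j,l}$ be the density of the $l$-th largest of $j$ independent uniform variables. It is proportional to $u^{j-l}(1-u)^{l-1}$. Under ranking feedback all probes are available. Under choice feedback only those with $l=1$ are available, and $e_{j,1}=ju^{j-1}$.

For a polynomial $f$ of degree less than $k$, let $\|f\|$ be the minimum of $\sum|w_{j,l}|$ over representations $f=\sum w_{j,l}e_{j,l}$ by available probes.

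**Algorithm: Signed Self-Play (SSP).** The inputs are $s\ge k$, $T$, and a minimizing representation of $f$. Let $\theta=\min\{1/2,\sqrt{n/T}\}$, and let $p_1$ be uniform on $[n]$. In trial $t$:

1. Draw $s$ arms independently from $p_t$. The set of arms drawn is $S_t$.
2. Pick a probe $(j,l)$ with probability $|w_{j,l}|/\|f\|$, and let $\zeta_t$ be the sign of $w_{j,l}$.
3. Offer the set $C_t$ of arms in the first $j$ draws. Let $y_t$ be the $l$-th best of these draws, counted with multiplicity.
4. Put $z_{t,i}=\theta\zeta_t\mathbb 1[y_t=i]/p_{t,i}$, and update $1/p_{t+1,i}=1/p_{t,i}-z_{t,i}+\tau_t$. Here $\tau_t$ is the unique number that makes $p_{t+1}$ a positive probability vector.

The algorithm maintains $n$ numbers, and each update solves one monotone scalar equation.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is an $M$ such that the following holds for either type of feedback. Suppose that*

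$$\frac4{(1-\epsilon)k^2}\le\alpha\le\frac1{Mk},\qquad s\ge\frac M\alpha,\qquad T\ge n\,e^{(1+\epsilon)kH(c)}.$$

*Then SSP with an explicit $f$ has $L(T)\le(1-1/M)\alpha$ under every RUM. Moreover, let $U$ be the union of $R$ slates, each taken from a uniformly random trial of an independent run.*

*(a) Each arm of share greater than $\alpha$ lies in $U$ with probability at least $1-e^{-R/M}$.*

*(b) If $\delta\in(0,1)$ and $R\ge M\ln\frac1{\alpha\delta}$, then $\max_i\ell_i(U)\le\alpha$ with probability at least $1-\delta$.*

We use three lemmas. The first bounds the loss in terms of $f$, and the other two construct $f$. All inequalities between polynomials are on $[0,1]$.

**Lemma 5** (Loss of SSP). *If $f\ge u^s$, then for every $\gamma\in(0,1)$,*

$$L(T)\le\frac1{1-\gamma}\Big(\int_0^1f+\|f\|\Big(\theta+\frac{n\ln(1/\gamma)}{\theta T}\Big)\Big).$$

**Lemma 6** (A coarse majorant). *For each integer $1\le m\le k/2$ there is a polynomial $f_m\ge u^{3km}$ of degree less than $k$ such that $\int_0^1f_m\le16/(km)$ and, under either feedback, $\|f_m\|\le e^{5m}/(km)$.*

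**Lemma 7** (A sharp majorant). *Under the hypotheses of Theorem 2 with $M$ large, there is a polynomial $f\ge u^s$ of degree less than $k$ with*

$$\int_0^1f\le(1-4\eta)\alpha,\qquad\|f\|\le\alpha\exp\Big(\frac{1+\epsilon/2}2\,kH(c)+o(\kappa)\Big).$$

*Proof of Theorem 2.* Take $f$ from Lemma 7. Here $\theta=\sqrt{n/T}$, and $\|f\|\theta\le\alpha e^{-\epsilon\kappa/4+o(\kappa)}=o(\alpha)$. Lemma 5 with $\gamma=\eta$ gives

$$L(T)\le\frac{1-4\eta+o(1)}{1-\eta}\,\alpha\le(1-2\eta)\alpha .$$

Taking $M\ge2/\eta$ proves the loss bound, and (a) follows from (C.1).

For (b), let $S$ be the slate taken from one run. For an order $\succ$, let $b(\succ)$ be the highest arm $b$ such that, with probability at least $\eta$, the slate $S$ contains $b$ or a better arm. If $i\succ b(\succ)$, then $i$ beats all of $S$ with probability greater than $1-\eta$. Hence, for every $i$,

$$\Pr\nolimits_\succ\big(i\succ b(\succ)\big)\le L(T)/(1-\eta)\le(1-\eta)\alpha .$$

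Let $Z$ be the fraction of users for whom $b(\succ)$ beats all of $U$. If $i$ beats all of $U$, then either $i\succ b(\succ)$ or $b(\succ)$ beats all of $U$. So $\max_i\ell_i(U)\le(1-\eta)\alpha+Z$.

Independence of the runs gives $\mathbf EZ\le(1-\eta)^R\le(\alpha\delta)^2\le\eta\alpha\delta$. By Markov's inequality, $Z\le\eta\alpha$ with probability at least $1-\delta$. $\square$

*Proof of the Main Theorem.* Fix a small $\epsilon>0$. Theorem 1 with $s=\lfloor n/4\rfloor$ gives $T^*>ne^{(1-\epsilon)kH(c)}$ eventually.

For the upper bound, apply Theorem 2(a) with $s=\lceil M/\alpha\rceil$ and $R=\lceil2M\rceil$. Since $\alpha n\to\infty$, eventually $|U|\le n/4$, and so $T^*\le R\lceil ne^{(1+\epsilon)kH(c)}\rceil$. The claim follows because $kH(c)\to\infty$ and $\epsilon$ is arbitrary. The special case uses the limits of $H(c)/c$ at $0$. $\square$

### F.1 Proof of Lemma 5

Condition on the past and on the order drawn in trial $t$. Divide $[0,1]$ into consecutive intervals $J_i$ of lengths $p_{t,i}$, from the worst arm to the best. A draw from $p_t$ can be generated as the arm whose interval contains a uniform variable. So under probe $(j,l)$ we have $\Pr(y_t=i)=\int_{J_i}e_{j,l}$.

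Let $x_{t,i}$ be the average of $f$ over $J_i$. The conditional mean of $z_{t,i}$ is then $\theta x_{t,i}/\|f\|$. Furthermore,

$$\langle p_t,x_t\rangle=\int_0^1f,\qquad x_{t,i}\ge(\inf J_i)^s=\Pr(i\text{ beats all of }S_t)\ge0.\tag{F.1}$$

Let $\mathcal D(q,p)=\sum_i\big(\frac{q_i}{p_i}-1-\ln\frac{q_i}{p_i}\big)$. For every positive probability vector $q$, the update satisfies

$$\langle q-p_t,z_t\rangle=\mathcal D(q,p_t)-\mathcal D(q,p_{t+1})+\big[\langle p_{t+1}-p_t,z_t\rangle-\mathcal D(p_{t+1},p_t)\big].$$

Only one coordinate of $z_t$ is nonzero, so the bracket is at most

$$\sup_{v>0}\{\theta\zeta_t(v-1)-(v-1-\ln v)\}=-\theta\zeta_t-\ln(1-\theta\zeta_t)\le\theta^2 .$$

Fix $i$, and let $q$ put mass $1-\gamma$ on $i$ and spread the rest uniformly over $[n]$. Then $\mathcal D(q,p_1)\le n\ln(1/\gamma)$. Summing over $t$, taking expectations and using (F.1), we obtain

$$\frac\theta{\|f\|}\Big((1-\gamma)\sum_t\mathbf E\,\ell_i(S_t)-T\int_0^1f\Big)\le n\ln\frac1\gamma+T\theta^2.\qquad\square$$

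### F.2 Proof of Lemma 6

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and put $y=m^2(1-v)$. Define

$$q(v)=\frac3{2(1+y)}\Big(1-\frac{\mathcal T_m(2v-1)}{\mathcal T_m(1+2/m^2)}\Big).$$

The bracket vanishes at $y=-1$, so $q$ is a polynomial of degree $m-1$. Convexity on $[1,\infty)$ and $\mathcal T_m'(1)=m^2$ give $\mathcal T_m(1+2/m^2)\ge3$. Hence on $[0,1]$,

$$v^{m^2}\le\frac1{1+y}\le q(v)\le\frac2{1+y},\qquad\text{so}\qquad\int_0^1q^2\le\frac4{m^2}.$$

The absolute values of the coefficients of $\mathcal T_m(2v-1)$ sum to $\mathcal T_m(3)\le6^m$. The power series of $1/(1+y)$ in $v$ has positive coefficients summing to $1$. So the absolute coefficients of $q$ sum to at most $\frac32(1+6^m/3)\le6^m$.

Let $h=\lfloor k/(2m-1)\rfloor$, which lies in $[k/(4m),k/m]$. Set $f_m(u)=u^{h-1}q(u^h)^2$. Its degree is less than $k$, and

$$f_m\ge u^{3hm^2}\ge u^{3km},\qquad\int_0^1f_m\le\frac4{hm^2}\le\frac{16}{km}.$$

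Each of its monomials is $u^{j-1}=e_{j,1}/j$ for some $j\ge h$. Therefore $\|f_m\|\le36^m/h\le e^{5m}/(km)$. $\square$

### F.3 Proof of Lemma 7

Put $h=\lceil\eta k\rceil$, $k'=\lfloor(k-1-h)/2\rfloor$ and $c'=(1+10\eta)c<1$. Under choice feedback, take $\Lambda\subseteq[k']$ from Lemma 4 with parameters $(k',c')$. Under ranking feedback, take $\Lambda=[r]$ with $r=\lfloor\sqrt{c'}\,k'\rfloor$. In both cases $D_\Lambda=(1+o(1))c'k'^2$, and so

$$(1+7\eta)/\alpha\le D_\Lambda\le2/\alpha .$$

Let $g$ be the polynomial of Fact 1 for $\Lambda$, and let $f_*=u^hg^2$. Its degree is less than $k$, and $\int_0^1f_*\le1/D_\Lambda$.

**Choice feedback.** By Fact 1 and (D.2), the absolute coefficients of $g$ sum to at most $\kappa^Ce^{k'H(c')/2}$. Every monomial of $f_*$ has degree at least $h$, and $k'\le k/2$. Therefore

$$\|f_*\|\le h^{-1}e^{kH(c')/2+o(\kappa)}.\tag{F.2}$$

**Ranking feedback.** Apply Fact 3 with $j=2k'+1$ to write $g^2=\sum_l\beta_lb_l$. Since $\int_0^1g^4\le1/D_\Lambda\le1/j$, Fact 3 and (C.2) give

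$$\max_l\beta_l^2\le1/\sigma_{j,2r}\le e^{kH(c')+o(\kappa)}.$$

Each $u^hb_l$ is a positive multiple of a probe density, and these multiples sum to $\int_0^1u^h\,du<1/h$. So (F.2) holds here too.

**Majorizing $u^s$.** Let $m=\lfloor\kappa/10\rfloor$. For large $\kappa$, Lemma 6 gives

$$f_m\ge u^{2/\alpha},\qquad\int_0^1f_m\le50\alpha,\qquad\|f_m\|\le4\alpha e^{\kappa/2}.$$

Define $f=(1+\eta)f_*+\frac\eta{50}f_m$, and write $u=e^{-x}$. Fact 1 gives

$$f_*\ge1-(h+11D_\Lambda)x\ge1-23x/\alpha.$$

For $x\le\eta\alpha/46$ it follows that $f\ge1\ge u^s$. For $x>\eta\alpha/46$ we have $u^s\le\frac\eta{50}u^{2/\alpha}\le f$, provided that $M\ge2+\frac{46}\eta\ln\frac{50}\eta$.

Finally,

$$\int_0^1f\le\frac{1+\eta}{1+7\eta}\,\alpha+\eta\alpha\le(1-4\eta)\alpha.$$

The bound on $\|f\|$ follows from (F.2) and (C.3), using $1/h\le\alpha\kappa/(4\eta)$ and $\kappa\le kH(c)$. $\square$

## G Results for All Horizons (Theorem 3)

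Theorems 1 and 2 concern small $\alpha k$. The same lemmas give a bound with no asymptotic condition.

**Theorem 3.** *For all $2\le k\le s\le n/4$ and $T\ge1$, and for either type of feedback,*

$$V(n,k,s,T)=\Theta\Big(\min\Big\{1,\ \frac1s+\frac1{k^2}+\frac1{k\ln(1+T/n)}\Big\}\Big),$$

*with absolute implied constants.*

*Proof.* **Upper bound.** Clearly $V\le1$. We use Lemma 5 with $\gamma=1/2$. Let

$$m=\big\lfloor\min\{s/(3k),\ k/2,\ \tfrac1{10}\ln(T/n)\}\big\rfloor.$$

If $m\ge1$, take $f=f_m$. Then $\theta=\sqrt{n/T}\le e^{-5m}$, so $L(T)\le36/(km)$, which has the required order.

Otherwise $s<3k$ or $T<e^{10}n$. Take $f=u^{k-1}$, for which $\int_0^1f=\|f\|=1/k$. This gives $L(T)=O((1+n/T)/k)$. The bound is $O(1/(k\ln(1+T/n)))$ if $T<e^{10}n$, and $O(1/s)$ in the remaining case.

**Lower bound.** It suffices to treat ranking feedback. Under $\mathbf P^0$, every slate $S$ has

$$\frac1n\sum_i\ell_i(S)=\frac{1-|S|/n}{|S|+1}\ge\frac3{4(s+1)}.$$

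This gives the term $1/s$. For the other terms, let $S$ be the slate of a uniformly random trial.

Suppose first that $T\ge n$. Apply Lemma 2 with

$$m=\Big\lceil\sqrt{k\min\{k,\ 1+\ln(1+T/n)\}}\Big\rceil,\qquad r=2m.$$

Either $d\ge k$ and $\chi=0$, or (C.2) and $H_{\rm rk}(c)\ge c$ give

$$k\chi\le8e^{-4m^2/k}\le\tfrac14(1+T/n)^{-4}.$$

In both cases $k\chi\le1/4$ and $k\chi T/n\le1/16$. By Lemma 1, some $i$ has $\mathbf P^i(i\in S)\le1/2$. By (C.1), $V\ge1/(4m(2m+1))$, which gives the last two terms.

Now suppose that $T<n$. Let $\mu$ put mass $a=\min\{1,n/(4kT)\}$ at $1$ and be uniform otherwise. Couple $\mathbf P^i$ to $\mathbf P^0$ by replacing the utility of $i$ by $1$ with probability $a$ in each trial. The runs differ with probability at most $a\,\mathbf E^0N_i$, whose average over $i$ is at most $1/4$. Again some $i$ has $\mathbf P^i(i\in S)\le1/2$. So $V\ge a/2$, which has the required order. $\square$

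## H Technical Facts

The first fact describes the reproducing kernel of a Müntz space [19]. We include the short proof.

**Fact 1.** *Let $\Lambda$ be a nonempty finite set of positive integers, and let*

$$g(u)=\sum_{\lambda\in\Lambda}a_\lambda u^\lambda,\qquad a_\lambda=\frac{2\lambda}{D_\Lambda\,B_{\Lambda\setminus\{\lambda\}}(\lambda)}.$$

*Then $g(1)=1$, $\int_0^1g^2\,du/u=1/D_\Lambda$, and $\sum_\lambda|a_\lambda|\le\max_\lambda|B_{\Lambda\setminus\{\lambda\}}(\lambda)|^{-1}$. For $u\in(0,1]$,*

$$1-11D_\Lambda\ln(1/u)\le g(u)^2\le1 .$$

*Proof.* The coefficient bound is immediate. Partial fractions give

$$\frac{1-B_\Lambda(z)}{D_\Lambda}=\sum_\lambda\frac{a_\lambda}{z+\lambda}=\int_0^1g(u)u^{z-1}du .$$

Multiplying by $z$ and letting $z\to\infty$ shows that $g(1)=1$. Taking $z\in\Lambda$ shows that $\int_0^1gq\,du/u=q(1)/D_\Lambda$ for every $q$ in the span of the $u^\lambda$.

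The choice $q=g$ gives the integral. For $v\in(0,1]$, the choice $q(u)=g(vu)$ and the Cauchy–Schwarz inequality give $|g(v)|\le1$.

Newman's inequality [20] states that $\max_{[0,1]}|uq'(u)|\le11(\sum_\lambda\lambda)\max_{[0,1]}|q|$ on this span. Hence $|u\,(g^2)'(u)|\le11D_\Lambda$, and integration gives the lower bound. $\square$

**Fact 2** (Lobatto quadrature [21, 25.4.32]). *For each integer $r\ge1$ there is a finitely supported probability measure $Q_r$ on $[0,1]$, with mass $1/(r(r+1))$ at $1$, that agrees with $\mathrm{Leb}$ on all polynomials of degree at most $2r-1$.*

**Fact 3.** *Let $b_l(u)=\binom{j-1}lu^l(1-u)^{j-1-l}$ for $0\le l<j$. Let $\varphi_l$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $\varphi_l^2\le2l+1$. Then*

$$j\sum_{l<j}b_l(u)b_l(v)=\sum_{l<j}\sigma_{j,l}\,\varphi_l(u)\varphi_l(v).$$

*Consequently, a polynomial $q$ of degree at most $d<j$ can be written as $\sum_l\beta_lb_l$ with $\sum_l\beta_l^2\le j\,\sigma_{j,d}^{-1}\int_0^1q^2$.*

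*Proof.* The identity is the spectral decomposition of the Bernstein–Durrmeyer operator [22]. For the consequence, write $q=\sum_lq_l\varphi_l$, and put $\tilde q=\sum_lq_l\varphi_l/\sigma_{j,l}$ and $\beta_l=j\int_0^1b_l\tilde q$. Integrating the identity against $\tilde q$ once gives $q=\sum_l\beta_lb_l$. Integrating again gives $\sum_l\beta_l^2=j\sum_lq_l^2/\sigma_{j,l}$. The bound follows because $\sigma_{j,l}$ decreases in $l$. $\square$

## References

[1] A. Agarwal, N. Johnson, and S. Agarwal. Choice bandits. In *NeurIPS*, 2020.

[2] A. Saha and A. Gopalan. Combinatorial bandits with relative feedback. In *NeurIPS*, 2019.

[3] N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. In *ICML*, 2014.

[4] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

[5] A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.

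[6] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NeurIPS*, 2016.

[7] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 2020.

[8] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[9] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates are often enough to win a voter majority. In *STOC*, 2025.

[10] M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.

[11] Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.

[12] D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

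[13] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[14] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[15] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[16] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

[17] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sbornik: Mathematics*, 1996.

[18] B. Beckermann and A. Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constructive Approximation*, 2010.

[19] P. Borwein, T. Erdélyi, and J. Zhang. Müntz systems and orthogonal Müntz–Legendre polynomials. *Transactions of the AMS*, 1994.

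[20] D. J. Newman. Derivative bounds for Müntz polynomials. *Journal of Approximation Theory*, 18:360–362, 1976.

[21] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[22] M. M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31:325–343, 1981.
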